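# The price of explainability in demographically blind bias mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the bias-performance frontier is lost when a demographically blind score must be explainable. Suppose that the true raw score and the posterior of the protected attribute are described by models with interactions of order at most $d$. At bias level $b$, the worst-case gap in loss between the best model of order $k$ and the best unrestricted blind model is $\min\{1,\sqrt{d/(kb)}\}$, up to constants. This holds for the Wasserstein and energy biases, for squared loss and cross-entropy, and uniformly in the number of features. If the two given models have $N$ leaves, then $N^{\Theta(1/(b\varepsilon^2))}$ rules are sufficient, and in the worst case necessary, to come within $\varepsilon$ of the frontier. This lower bound applies to trees of any depth, even when both given models are linear. The upper bounds are attained by an explicit family of encoders, whose exact Shapley values take polynomial time to compute when the given models are additive.

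**Keywords.** ML fairness, ML interpretability, efficient frontier, interaction order, tree ensembles.

**AMS subject classification.** 68T01, 41A25, 68Q17, 49Q22, 91A12.

## 1 Introduction

A lender that reduces the bias of a score works under several constraints. The score may not use the protected attribute. It should be fair at cut-offs that will be chosen later. It must also be explainable, which in practice often means an additive model, a model with pairwise interactions [1], or a tree ensemble of moderate size [2].

Franks, Miroshnikov and Kotsiopoulos [3] address these constraints together. They correct a trained model $f_*$ by a linear combination of explainable encoders,

$$f_\theta=f_*-\theta\cdot w, \tag{1.1}$$

and choose $\theta$ by penalizing a distance between the score distributions of the groups. Their experiments show that the frontier depends on the encoders, and they raise the question of when interactions are needed. It remained unknown how close any explainable family can come to the frontier of all blind models.

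The unrestricted frontier has been studied extensively. When the attribute may be used, the optimal fair score is given by a Wasserstein barycenter [4, 5]. In the blind case, Divol and Gaucher [6] showed that the optimum under exact parity is a function of the regression function and the group posterior. Generali Lince et al. [7] characterized the optimum under quadratic Wasserstein and total variation penalties, and Chzhen, Hebiri and Taturyan [8] gave a stochastic algorithm with finite-sample guarantees. None of these works restricts the interactions of the resulting score.

Less is known about the cost of such a restriction. Kleinberg and Mullainathan [9] show that simple predictors can be improved in both efficiency and equity by refining them. The works [10, 11] compute fairness trade-offs for small trees and sparse scoring systems on particular datasets, and [12] surveys the area. We know of no earlier sharp rate for the *price of explainability* (a term from clustering [13]) under distribution-based fairness constraints.

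We obtain such a rate. Let $\Phi(b)$ be the infimal loss of blind models with bias at most $b$, and let $\Phi_k(b)$ be the same infimum over models of interaction order at most $k$. Our main result, Theorem 4.2, states that for all $k,d\ge1$ and all $b$ below a fixed constant,

$$\sup\,\big[\Phi_k(b)-\Phi(b)\big]\;\asymp\;\min\Big\{1,\sqrt{\frac{d}{kb}}\Big\}. \tag{1.2}$$

The supremum is over populations whose true raw score and group posterior are described by bounded models of order $d$. Three consequences stand out.

- **(i) Fairness creates interactions.** Order $d/(b\varepsilon^2)$ can be necessary to come within $\varepsilon$ of the frontier. At exact parity, no finite order closes the gap uniformly.
- **(ii) More parameters do not help.** The three encoder families of [3] never raise the order. They can therefore lose a constant amount, however many encoders are used. Deep trees avoid the loss only at size $N^{\Theta(1/(b\varepsilon^2))}$.
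- **(iii) One list of encoders is optimal.** Products of powers of the two scores attain (1.2). For additive scores, they can be explained exactly in polynomial time.

The proofs use several classical ideas. The upper bound uses discretization, as in [8], randomly shifted grids [14], and Jackson kernels [15]. The lower bound uses Lagrangian duality for blind scores, as in [6, 8], random restrictions [16], and a reduction to one variable in the spirit of [17]. The principle that a low-degree polynomial cannot switch cheaply between two values also underlies the Fourier tail bounds of [18, 19].

**Structure of the paper.** Section 2 fixes the setting. Section 3 introduces the encoders and gives the upper bounds. Section 4 gives the lower bounds and the main theorem. The two longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and hypotheses

A *population* is the law of a triple $(X,G,Y)$. Here $X$ is a feature vector of any finite dimension, $G\in\{0,1\}$ is the protected attribute, and $Y\in\{0,1\}$ is the response. Both groups have positive probability.

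A *model* is a Borel function $f(x)$, interpreted as a raw score. Every model is thus blind. A *randomized model* also depends on a seed that is independent of $(X,G,Y)$, and all expectations include the seed. Fixing the seed gives a *realization*. Models may be randomized unless we say otherwise.

The loss is

$$\mathcal L(f)=\mathbb E\big[\Gamma(f(X))-Yf(X)\big],\qquad \sigma:=\Gamma'.$$

We treat two cases. For $\Gamma(z)=z^2/2$, this is half the squared loss up to an additive constant, and $\sigma$ is the identity. For $\Gamma(z)=\log(1+e^z)$, it is the cross-entropy, and $\sigma$ is the logistic function.

The group posterior enters through

$$\Delta(x)=\frac{\mathbb P(G=0\mid X=x)}{\mathbb P(G=0)}-\frac{\mathbb P(G=1\mid X=x)}{\mathbb P(G=1)}.$$

### 2.2 Distribution-based fairness metrics

Let $F_j$ be the CDF of $\sigma(f(X))$ given $G=j$. Fix $p\in[1,\infty)$ and define

$$B_f(t)=F_0(t)-F_1(t)=\mathbb E\big[\Delta(X)\mathbf 1_{\{\sigma(f(X))\le t\}}\big],\qquad \operatorname{Bias}(f)=\|B_f\|_{L^p[0,1]}.$$

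This is the $p$-th root of the metric in [3] with cost $|a-a'|^p$ and uniformly weighted thresholds. For scores in $[0,1]$, it is the Wasserstein bias when $p=1$, and a constant multiple of the energy distance when $p=2$.

Since $\sigma$ is 1-Lipschitz, Minkowski's inequality gives, for any coupling of the seeds,

$$\|B_f-B_h\|_p\le \mathbb E\big[|\Delta|\,|f-h|^{1/p}\big]. \tag{2.1}$$

### 2.3 Model explainability

**Definition 2.1.** A deterministic model has *order* at most $k$ if it is a sum of functions that each depend on at most $k$ features. It has *size* at most $N$ if it is a linear combination of $N$ *rules*, that is, indicators of product sets $\prod_l A_l$. A randomized model has one of these properties if all its realizations do.

Additive models have order one. An ensemble of depth-$k$ trees with $N$ leaves in total has order at most $k$ and size at most $N$.

**Definition 2.2.** Fix $M\ge2$. A population belongs to $\mathcal P(d,M)$ if there are deterministic models $f_*,g$ of order at most $d$, and an $M$-Lipschitz function $\lambda$, such that almost surely

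$$|f_*|,|g|\le M,\qquad \mathbb E[Y\mid X]=\sigma(f_*(X)),\qquad \Delta(X)=\lambda(g(X)).$$

We call $g$ the *proxy score*. It may be, for example, the raw score of a boosted classifier of $G$. Nothing else is assumed about the law of $X$. Since $\mathbb E\Delta=0$, we have $|\Delta|\le2M^2$.

The two efficient frontiers are

$$\Phi(b)=\inf\{\mathcal L(f):\operatorname{Bias}(f)\le b\},\qquad \Phi_k(b)=\inf\{\mathcal L(f):\operatorname{Bias}(f)\le b,\ f\text{ has order}\le k\}.$$

Throughout, $c$ and $C$ denote positive constants that depend only on the loss, $p$ and $M$.

Let $I=[0,1]$ for the squared loss and $I=[-M,M]$ for the cross-entropy. Then $f_*\in I$ almost surely. Clipping a model to $I$ increases neither its loss nor $|B_f(t)|$, so $\Phi$ may be computed over $I$-valued models. Constant models have zero bias, and hence $0\le\Phi_k(b)-\Phi(b)\le C$.

## 3 Bias mitigation with polynomial encoders

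Consider the encoders $w_{ij}=f_*^{\,i}g^{\,j}$ for $0\le i,j\le m$, and let $\mathcal F_m$ be their span. For $m\geq1$, this is a family of the form (1.1). Its members have order at most $2dm$. If $f_*$ and $g$ have total size $N$, its members have size at most $(N+1)^{2m}$, because a product of rules is a rule.

### 3.1 Approximation of blind models

**Theorem 3.1.** *Take a population in $\mathcal P(d,M)$ and an $I$-valued model $f$. Let $0<\beta\le\varepsilon\le1$ and $m\ge1/(\varepsilon\beta)$. There is a randomized model $\hat f$ such that*

$$\mathcal L(\hat f)\le\mathcal L(f)+C\varepsilon,\qquad \|B_{\hat f}-B_f\|_p\le C\beta .$$

*Each realization of $\hat f$ is $P(f_*,g)\in\mathcal F_m$, where $P$ has degree at most $m$ in each variable and maps $[-M,M]^2$ into $I$.*

*Proof.* See Appendix A. ∎

**Corollary 3.2.** *For $0<b\le1$ and $m\ge1$, there is a model with realizations as in Theorem 3.1, bias at most $b$, and loss at most $\Phi(b)+C\min\{1,(mb)^{-1/2}\}$.*

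*Proof.* If $mb<1$, use a constant. Otherwise set $\varepsilon=(mb)^{-1/2}$ and $\beta=b\varepsilon$. Apply Theorem 3.1 to an $I$-valued $f$ with bias at most $b$ and loss at most $\Phi(b)+\varepsilon$. The resulting model has bias at most $b(1+C\varepsilon)$.

Now replace it by a constant in $I$ with probability $C\varepsilon/(1+C\varepsilon)$. This divides $B_{\hat f}$ by $1+C\varepsilon$ and adds $O(\varepsilon)$ to the loss. ∎

One continuous feature is enough to remove the randomization.

**Proposition 3.3.** *If some feature, say $X_1$, has an atomless law, then the bounds of Corollary 3.2 are attained by a deterministic model of order at most $2dm+1$.*

*Proof.* Mixing in a constant with a small additional probability makes the bias strictly smaller than $b$. The polynomials in Theorem 3.1 form a compact set. By (2.1), rounding them to a fine finite net changes the loss and the bias arbitrarily little. We may therefore assume that the model uses $P_j$ with probability $\alpha_j$, for finitely many $j$.

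We use Lyapunov's theorem in the following form [20]. Given finitely many finite atomless signed measures, there is a partition $(A_j)$ such that $A_j$ carries the fraction $\alpha_j$ of each of them. Apply it to the measures $A\mapsto\mathbb E[\mathbf 1_A(X_1)\Xi]$. Here $\Xi$ ranges over the losses of the models $P_j(f_*,g)$ and over the indicators of

$$\{G=a,\ \sigma(P_j(f_*,g))\le i/L\},\qquad a\in\{0,1\},\quad 0\le i\le L.$$

The model $\sum_j\mathbf 1_{A_j}(x_1)P_j(f_*,g)$ has the same loss as the mixture, and the same group CDFs at the points $i/L$. By monotonicity, each CDF changes by at most $L^{-1/p}$ in $L^p[0,1]$. Take $L$ large. ∎

### 3.2 Explanations of the encoders

Shapley values are linear in the model, so it suffices to explain the encoders once [3]. For tree ensembles, this can be done rule by rule [2] at cost $N^{O(m)}$. For additive scores, the cost is polynomial in $m$. The argument is a standard use of the multilinear extension [21]; see [22, 23] for related algorithms.

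**Proposition 3.4.** *Suppose that $f_*=\sum_{l=1}^n a_l(x_l)$ and $g=\sum_{l=1}^n a'_l(x_l)$. The marginal Shapley values of all the encoders $w_{ij}$, relative to a background dataset $D$, can be computed exactly with $|D|\operatorname{poly}(n,m)$ arithmetic operations.*

*Proof.* Put $e_l=\exp(sa_l+ta_l')$. For a background point $x'$, the $l$-th Shapley value of $\exp(sf_*+tg)=\prod_l e_l$ at $x$ is [21]

$$\big(e_l(x_l)-e_l(x'_l)\big)\int_0^1\prod_{r\ne l}\big(u\,e_r(x_r)+(1-u)\,e_r(x'_r)\big)\,du .$$

The value for $w_{ij}$ is $i!\,j!$ times the coefficient of $s^it^j$. Truncate the power series at degree $m$ in $s$ and $t$, multiply, and integrate the resulting polynomial in $u$. Finally, average over $x'\in D$. ∎

## 4 The price of explainability

### 4.1 A population that forces interactions

**Theorem 4.1.** *There are constants $c_0\in(0,1]$ and $c_1,C_0>0$ with the following property. Let $d,m\ge1$, $\omega\ge2$ and $0\le b\le c_0/\omega$. For every sufficiently large $n$, there are a population in $\mathcal P(d,2)$ with $dn+2$ features, and a deterministic model $f^\circ$ with $\operatorname{Bias}(f^\circ)=b$, such that*

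$$\mathcal L(f)-\mathcal L(f^\circ)\ \ge\ c_1\min\Big\{1,\sqrt{\omega/m}\Big\}-C_0\,\omega\,\big(\operatorname{Bias}(f)-b\big). \tag{4.1}$$

*The inequality holds for every model $f$ whose realizations are sums of a model of order at most $dm$ and a model of size at most $n^{m/8}$.*

*When $d=1$, the score $f_*$ and the posterior $\mathbb P(G=0\mid X)$ are affine in the features. In that case, $f_*$ and $g$ agree almost surely with models of total size at most $4n+4$.*

*Proof.* See Appendix B. ∎

No bound is placed on the coefficients or values of $f$. Adding an independent uniform feature does not affect the conclusion, since that feature acts as a seed.

In the construction, an efficient score must jump when the proxy crosses a critical level, and many applicants lie near that level. A model of low order either puts some of them on the wrong side of the jump, or gives them intermediate scores that are costly.

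### 4.2 The gap between the frontiers

**Theorem 4.2.** *Let $b_0=c_0/2$. For all $d,k\ge1$ and $0\le b\le b_0$,*

$$c\min\Big\{1,\sqrt{\frac d{kb}}\Big\}\ \le\ \sup_{\mathcal P(d,M)}\big[\Phi_k(b)-\Phi(b)\big]\ \le\ C\min\Big\{1,\sqrt{\frac d{kb}}\Big\},$$

*where the minimum equals $1$ when $b=0$.*

*Proof.* If $b=0$ or $k<2d$, the upper bound follows from $\Phi_k-\Phi\le C$. Otherwise, apply Corollary 3.2 with $m=\lfloor k/(2d)\rfloor\ge k/(4d)$.

For the lower bound, apply Theorem 4.1 with $m=\lceil k/d\rceil$. Take $\omega=c_0/b$ if $b>0$, and $\omega=\max\{2,m\}$ if $b=0$. Every model $f$ of order at most $k$ with bias at most $b$ then satisfies

$$\mathcal L(f)\ge\mathcal L(f^\circ)+c\min\{1,(mb)^{-1/2}\},$$

while $\mathcal L(f^\circ)\ge\Phi(b)$. If $k\ge d$, then $m\le2k/d$. If $k<d$, then $m=1$ and the minimum equals $1$. ∎

**Corollary 4.3.** *Let $0<b\le b_0$ and $0<\varepsilon\le c$.*

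*(i) If $f_*$ and $g$ have total size $N$, some model of size at most $(N+1)^{C/(b\varepsilon^2)}$ has bias at most $b$ and loss at most $\Phi(b)+\varepsilon$.*

*(ii) There are populations in $\mathcal P(1,2)$, with $N$ arbitrarily large, on which no model of size at most $N^{c/(b\varepsilon^2)}$ does so.*

*Proof.* For (i), use Corollary 3.2 with $m=\lceil C/(b\varepsilon^2)\rceil$. For (ii), use Theorem 4.1 with $d=1$, $\omega=c_0/b$ and $m=\lfloor c_0c_1^2/(4b\varepsilon^2)\rfloor$, which is at least $1$ for small $\varepsilon$. The gap is then at least $2\varepsilon$. With $N=4n+4$, we have $n^{m/8}\ge N^{m/16}$ for large $n$. ∎

On the populations in (ii), the true score and the proxy are both linear. By Proposition 3.4, polynomial encoders reach the same accuracy there, with exact explanations in time polynomial in $N$, $1/b$ and $1/\varepsilon$.

**Corollary 4.4.** *For every $d$, there are a population in $\mathcal P(d,2)$ and a model $f^\circ$ with zero bias such that*

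$$\mathcal L(f)-\mathcal L(f^\circ)+2C_0\operatorname{Bias}(f)\ge c_1$$

*for every $f$ of order at most $d$. This includes every model obtained from a trained ensemble of depth $d$ by additive correction, tree rebalancing or marginal Shapley rebalancing [3].*

*Proof.* Take $m=1$, $\omega=2$ and $b=0$ in (4.1). Additive terms and reweighted trees do not raise the order. A marginal Shapley value of a function of certain features depends only on those features, so Shapley rebalancing does not raise it either. ∎

**Remark 4.5.** The same law governs the penalized objective $\mathcal L+\omega\operatorname{Bias}$. For $\omega\ge\max\{1,2C_0\}$, the worst-case gap between its infimum at order $k$ and its unrestricted infimum is of order $\min\{1,\sqrt{\omega d/k}\}$. The upper bound is Theorem 3.1 with $\beta=\varepsilon/\omega$. The lower bound is (4.1) with $b=0$ and with $\omega/C_0$ in place of $\omega$.

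**Remark 4.6.** These are worst-case statements about populations with two groups. The hard population depends on $k$ and $b$, and a particular dataset may have a much smaller gap. Order and size refer to the raw score under the link $\sigma$. We do not treat a learned final link, estimation error, or the sharp dependence on $b$ for three or more groups.

## Appendix

## A Proof of Theorem 3.1

We first replace $f$ by a random step function of $(f_*,g)$, and then smooth that function into a polynomial.

### A.1 A random step model

Put $w_0=\beta/\varepsilon\le1$ and

$$W(x)=\max\{|\Delta(x)|,w_0\},\qquad \zeta(u)=\int_0^u\frac{ds}{\max\{|s|,w_0\}}.$$

Writing $\zeta$ for $\zeta(\Delta(x))$, direct integration gives

$$W=w_0\,e^{(|\zeta|-1)_+},\qquad \Delta/W=\max\{-1,\min\{1,\zeta\}\}. \tag{A.1}$$

Let $\xi$ be uniform on $[0,1)^2$. Divide $[-M,M]^2$ into cells according to the index

$$\Big(\big\lfloor s_1/\varepsilon+\xi_1\big\rfloor,\ \big\lfloor\zeta(\lambda(s_2))/\varepsilon+\xi_2\big\rfloor\Big).$$

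An applicant belongs to the cell that contains $(f_*(x),g(x))$.

For each cell $E$ of positive probability, let $\mathbb Q_E$ be the conditional law given $E$, reweighted by $W$. Independently of the applicant, draw $z_E$ from the law of $f(X)$ under $\mathbb Q_E$. On the remaining cells, use any fixed value in $I$. Let $H$ equal $z_E$ on $E$, and set $h=H(f_*,g)$.

Fix $\xi$. For every threshold $t$,

$$B_f(t)-B_h(t)=\sum_E\mathbb E[W\mathbf 1_E]\ \operatorname{Cov}_{\mathbb Q_E}\big(\Delta/W,\ \mathbf 1_{\{\sigma(f)\le t\}}\big).$$

By (A.1), $\Delta/W$ varies by at most $\varepsilon$ on a cell. It is constant on the cell unless the cell contains a point with $|\zeta|<1$, and in that case $W\le e\,w_0$ throughout the cell. Hence

$$|B_f(t)-B_h(t)|\le e\,w_0\,\varepsilon=e\beta. \tag{A.2}$$

On a cell, $\sigma(f_*)$ varies by at most $\varepsilon$. The density of $\mathbb Q_E$ relative to $\mathbb P(\cdot\mid E)$ lies in $[e^{-\varepsilon},e^{\varepsilon}]$. Replace $\sigma(f_*)$ by a constant on each cell and compare the two laws of $f$. Since all values lie in $I$, this gives

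$$|\mathcal L(h)-\mathcal L(f)|\le C\varepsilon. \tag{A.3}$$

Both estimates persist after averaging over $\xi$.

### A.2 Smoothing

Let $r=\lceil p\rceil+1$ and $m'=\lfloor m/r\rfloor+1$. The Jackson density on $[-\pi,\pi]$ is proportional to $(\sin(m'u/2)/\sin(u/2))^{2r}$. It is an even trigonometric polynomial of degree at most $m$. A variable $\Theta$ with this density satisfies [15, Ch. 7]

$$\mathbb P(|\Theta|\ge u)\le C(1+mu)^{-(2r-1)}\le C(1+mu)^{-2p}.$$

For independent copies $\Theta_1,\Theta_2$, define

$$P(M\cos\theta_1,M\cos\theta_2)=\mathbb E_\Theta\,H\big(M\cos(\theta_1+\Theta_1),\,M\cos(\theta_2+\Theta_2)\big).$$

The right side is an even trigonometric polynomial of degree at most $m$ in each angle. So $P$ is an algebraic polynomial of the same degrees. It is an average of values of $H$, so it maps the square into $I$. Set $\hat f=P(f_*,g)$.

Fix $x$. Let $r_1$ and $r_2$ be the distances to $\mathbb Z$ of $f_*(x)/\varepsilon+\xi_1$ and $\zeta(\Delta(x))/\varepsilon+\xi_2$. Each is uniform on $[0,1/2]$.

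The perturbation by $\Theta$ preserves the first cell index if $M|\Theta_1|<\varepsilon r_1$. It preserves the second if $M^2|\Theta_2|<\varepsilon r_2W/2$. Indeed, $\lambda$ then moves by less than $\varepsilon r_2W/2\le W/2$, and $\zeta'\le2/W$ within distance $W/2$ of $\Delta(x)$. Therefore

$$|\hat f(x)-h(x)|^{1/p}\le C\big[(1+m\varepsilon r_1)^{-2}+(1+m\varepsilon Wr_2)^{-2}\big].$$

Average over the seed and use $W\le C$ to obtain

$$\mathbb E_{\rm seed}\,|\hat f(x)-h(x)|^{1/p}\le\frac{C}{m\varepsilon W(x)}.$$

Since $|\Delta|\le W$, inequality (2.1) gives

$$\|B_{\hat f}-B_h\|_p\le \frac{C}{m\varepsilon}\le C\beta.$$

The loss is Lipschitz on $I$, and $|\hat f-h|\le C|\hat f-h|^{1/p}$. Since $W\ge w_0$,

$$|\mathcal L(\hat f)-\mathcal L(h)|\le\frac{C}{m\varepsilon w_0}=\frac{C}{m\beta}\le C\varepsilon.$$

Together with (A.2) and (A.3), these bounds prove the theorem. ∎

## B Proof of Theorem 4.1

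Set

$$\delta=\min\Big\{\tfrac14,\sqrt{\omega/m}\Big\},\qquad a=\delta/\omega,\qquad \ell=\omega/\delta^2 .$$

Then $\ell\ge m$ and $\ell a=1/\delta\ge4$. The symbol $o(1)$ refers to $n\to\infty$ with $d,m,\omega$ fixed. It is always uniform over the models under consideration.

### B.1 A potential with two wells

Put $z_0=\sigma^{-1}(1/2)$, $z_1=z_0+0.1$ and $J=[z_0+0.2,\,z_0+0.4]$. Define

$$q(z)=\Gamma(z)-\Gamma(z_0)-(z-z_0)/2 .$$

This function is strictly convex and vanishes only at $z_0$. It grows like $|z|^\gamma$, where $\gamma=2$ for the squared loss and $\gamma=1$ for the cross-entropy.

Fix a nonzero $C^2$ function $V\le0$ supported in $\sigma(J)$. Choose it so that $V'$ is piecewise monotone and $|V'|$ attains its maximum on a nondegenerate interval. Let $v=V\circ\sigma$. Let $\chi=-v/q$ on $J$ and $\chi=0$ elsewhere. Scale $V$ so that $\max\chi=1$, and let $z_*$ be a maximizer of $\chi$.

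For $D\in\mathbb R$, define the regret

$$R(z,D)=q(z)+Dv(z)-\min_y\{q(y)+Dv(y)\}\ \ge0 .$$

Since $q+Dv=q(1-D\chi)$, the minimum is at most $0$, and it equals $0$ for $D\le1$. It is attained at some point $z(D)\in[z_0,z_0+0.4]$. It follows that

$$R(z,D)\ge q(z)\ \text{ for } z\notin J,\qquad |z|^\gamma\le C(1+R(z,D)), \tag{B.1}$$

$$R(z,D)\le C(1+|D|+|z|^\gamma),\qquad |R(z,D)-R(z,D')|\le C|D-D'|. \tag{B.2}$$

Moreover,

$$R(z,D)\ge c|D-1|\quad\text{if } z\le z_1,\ D\ge1,\quad\text{or if } z\ge z_1,\ 0\le D\le1. \tag{B.3}$$

In the first case, comparison with $y=z_*$ gives $R\ge q(z_*)(D-1)$. In the second, $R=q(z)(1-D\chi(z))\ge q(z_1)(1-D)$.

### B.2 An estimate in one variable

Let $\theta_0=\arcsin(1/\omega)$. Let $\Theta$ have density $w$ proportional to $(1+|\theta-\theta_0|/a)^{-3}$ on $|\theta-\theta_0|\le\pi$, and extend $w$ periodically. Put $T=\sin\Theta$.

The normalizing integral lies in $[a/2,a]$. Hence

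$$w(\theta)\ge a^{-1}(1+|\theta-\theta_0|/a)^{-3},\qquad \mathbb E|T|\le \frac1\omega+2a\le\frac2\omega. \tag{B.4}$$

**Lemma B.1.** *Every real polynomial $Q$ of degree at most $m$ satisfies $\mathbb E\,R(Q(T),\omega T)\ge c\delta$.*

*Proof.* Put $H(\theta)=Q(\sin\theta)$ and $r(\theta)=R(H(\theta),\omega\sin\theta)$. We may assume that $\int rw\le\delta$. The window $|\theta-\theta_0|\le a$ lies in $(0,\pi/3)$, so on this window

$$|\omega\sin\theta-1|\ge\omega|\theta-\theta_0|/2,\qquad w(\theta)\ge 1/(8a).$$

Suppose first that $H$ never equals $z_1$ on the window. Then (B.3) applies on one of its two halves, and

$$\int rw\ge\frac ca\int_0^a\omega u\,du=\frac{c\delta}2 .$$

Suppose now that $H(\theta_1)=z_1$ at some point $\theta_1$ of the window. Fix a smooth compactly supported function $\varrho$ that equals $1$ on $[-1,1]$, and let

$$K(u)=\frac1{2\pi}\sum_{j\in\mathbb Z}\varrho(j/\ell)e^{iju}.$$

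Since $H$ is a trigonometric polynomial of degree at most $\ell$, we have $H'=K'*H$. Poisson summation gives $|K'(u)|\le C\ell^2(1+\ell|u|)^{-3}$ for $|u|\le\pi$.

Let $|\theta-\theta_0|\le2a$. By (B.4) and $1/a\le\ell$,

$$w(\theta-u)\ge(27a)^{-1}(1+\ell|u|)^{-3}.$$

By (B.1), $|H|\le C(1+r)$. Therefore

$$|H'(\theta)|\le C\ell+C\ell^2a\int rw\le C\ell .$$

Consequently, $|H-z_1|\le0.05$ on an interval of length $c/\ell\le a$ centered at $\theta_1$. On that interval, $r\ge q(z_0+0.05)$ by (B.1), and $w\ge1/(27a)$. Thus $\int rw\ge c/(\ell a)=c\delta$. ∎

### B.3 Reduction to one variable

For $u\in\{\pm1\}^d$, write $Z(u)=\prod_ju_j$. For $|t|\le1$, let $\mu_t$ have density $1+tZ$ relative to the uniform law. Put $\tau=n^{-1/8}$, and assume that $\tau\le1/2$. Note that

$$\mu_{\tau t}=(1-\tau)\mu_0+\tau\mu_t. \tag{B.5}$$

Given $T$, draw independent blocks $U_1,\dots,U_n$ from $\mu_{\tau^2T}$. Define

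$$S=\frac1{\tau^2n}\sum_{i=1}^nZ(U_i).$$

Then $\mathbb E(S-T)^2\le n^{-1/2}$.

We use three standard facts about a function $F$ of independent blocks; see [24, Ch. 3] and [25, Chs. 8 and 10].

- **(a) Efron–Stein.** If $F_i$ does not depend on block $i$, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- **(b) Influence bound.** Suppose that $F$ is a sum of functions of at most $k$ blocks each, and that $F_i$ is its average over block $i$. Then $\sum_i\mathbb E(F-F_i)^2\le k\,\mathbb EF^2$.
- **(c) Hypercontractivity.** Suppose that $F$ is as in (b), and that every value of every block has probability at least $\lambda_0>0$. Then $\|F\|_4\le C(k,\lambda_0)\|F\|_1$.

**Lemma B.2.** *Let $F(U)$ be the sum of a function of order at most $dm$ and a function of size at most $n^{m/8}$. For all sufficiently large $n$,*

$$\mathbb E\big[R(F,\omega S)\,\mathbf 1_{\{|S|\le3/2\}}\big]\ge c\delta .$$

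*Proof.* **Step 1: removing long rules.** By (B.5), the blocks can be generated as follows. Independently of $T$, keep each block with probability $\tau$, and otherwise freeze it at a uniform value. Call this restriction $\rho$. Then draw the kept blocks from $\mu_{\tau T}$.

Consider a rule that constrains $j$ blocks. Each of these blocks is kept, or is frozen at a value consistent with the rule, with probability at most $(1+\tau)/2\le3/4$. So the probability that the rule survives and still constrains more than $m$ blocks is at most

$$\binom j{m+1}\tau^{m+1}(3/4)^{j-m-1}\le(4\tau)^{m+1}.$$

Since $n^{m/8}(4\tau)^{m+1}=o(1)$, with probability $1-o(1)$ the restricted $F$ is a multilinear polynomial of degree at most $dm$ in the remaining signs.

Let $\Sigma$ be the sum of $Z(U_i)$ over the frozen blocks, and let $n_1$ be the number of kept blocks. For every $t\in[-1,1]$,

$$\mathbb E\big[(S-t)^2\mid\rho,T=t\big]\le n^{-1/2}+2\Big(\frac{\Sigma}{\tau^2n}\Big)^2+2\Big(\frac{n_1}{\tau n}-1\Big)^2 .$$

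The right side has expectation at most $5n^{-1/2}$. It is therefore at most $n^{-1/4}$ with probability $1-o(1)$.

Fix a restriction $\rho$ with both properties, and condition on it from now on. Put $\bar r=\mathbb E R(F,\omega T)$. By (B.1), both $\mathbb E|F|$ and $\mathbb E|F|^\gamma$ are at most $C(1+\bar r)$. Given $T$, fact (c) applies to $F$ with $k=dm$ and $\lambda_0=2^{-d-1}$.

**Step 2: extracting a polynomial.** Apply (B.5) again. A second restriction $\rho'$, independent of $T$, keeps each remaining block with probability $\tau$ and freezes the others uniformly. The blocks kept twice have law $\mu_T$. Define

$$Q(t)=\mathbb E[F\mid\rho',T=t].$$

Under $\mu_t$, a nonconstant monomial in one block has mean $t$ if it contains all $d$ signs, and mean $0$ otherwise. Hence $Q$ is a polynomial of degree at most $m$.

Given $(U,T)$, block $i$ is kept by $\rho'$ with probability

$$\frac{\tau(1+TZ(U_i))}{1+\tau TZ(U_i)}\le2\tau .$$

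Apply (a) conditionally on $(\rho',T)$, taking for $F_i$ the average of $F$ over block $i$ under $\mu_{\tau T}$. Then average over $\rho'$ and use (b):

$$\mathbb E\big[(F-Q(T))^2\mid T\big]\le2\tau\sum_i\mathbb E\big[(F-F_i)^2\mid T\big]\le2\tau\,dm\,\mathbb E[F^2\mid T].$$

By (c), it follows that $\mathbb E|F-Q(T)|\le o(1)(1+\bar r)$.

Jensen's inequality gives $\mathbb Eq(Q(T))\le\mathbb Eq(F)$, and $v$ is Lipschitz. Applying Lemma B.1 conditionally on $\rho'$, we obtain

$$c\delta\le\mathbb E R(Q(T),\omega T)\le\bar r+o(1)(1+\bar r). \tag{B.6}$$

**Step 3: replacing $T$ by $S$.** Chebyshev's inequality gives $\mathbb P(|S|>3/2\mid T)\le4n^{-1/4}$. Using (B.2), the Cauchy–Schwarz inequality given $T$, and (c),

$$\mathbb E\big[R(F,\omega T)\mathbf 1_{\{|S|>3/2\}}\big]\le o(1)\big(1+\mathbb E|F|^\gamma\big)\le o(1)(1+\bar r).$$

By (B.2), we also have $\mathbb E|R(F,\omega S)-R(F,\omega T)|=o(1)$. The expectation in the lemma, conditional on $\rho$, is therefore at least $\bar r-o(1)(1+\bar r)$. By (B.6), this is at least $c\delta/2$ for large $n$.

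Averaging over $\rho$ and using $R\ge0$ completes the proof. ∎

### B.4 Construction of the population

Let $p'$ be the conjugate exponent of $p$, and put $C_0=\|V'\|_{p'}$. Since $V(s)=-\int V'(t)\mathbf 1_{\{s\le t\}}\,dt$, every model satisfies

$$\mathbb E[\Delta\,v(f)]=-\int_0^1V'(t)B_f(t)\,dt\le C_0\operatorname{Bias}(f). \tag{B.7}$$

There are right-continuous step functions $\psi_n$, supported in $\sigma(J)$ and with at most $n$ jumps, such that

$$\|\psi_n\|_p=1,\qquad \operatorname{TV}(\psi_n)\le C_\psi,\qquad \int V'\psi_n=C_0-o(1),$$

where $\operatorname{TV}$ denotes total variation and $C_\psi$ is a constant. For $p=1$, use a signed, normalized indicator of an interval on which $|V'|$ is maximal. For $p>1$, discretize and normalize $\operatorname{sgn}(V')|V'|^{p'-1}$, which is continuous and piecewise monotone.

The features are $X=(A_1,A_2,U)$, and the two scores are

$$f_*=A_1,\qquad g=A_2+\frac1{\tau^2n}\sum_iZ(U_i).$$

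We will choose the law of $X$ so that $\mathbb Eg=0$ and $|g|\le3/2$. We then set

$$\mathbb P(Y=1\mid X)=\sigma(f_*),\qquad \mathbb P(G=0\mid X)=\tfrac12+\tfrac14g .$$

This makes $\Delta=g$. For each applicant $x$, let $f^\circ(x)$ minimize the Lagrangian

$$y\mapsto\Gamma(y)-\sigma(f_*(x))\,y+\omega\,g(x)\,v(y). \tag{B.8}$$

The population has two kinds of applicants.

*Free applicants* have $A_1=z_0$ and $A_2=0$. Their blocks follow the law $\Pi$ of $U$ from Section B.3, conditioned on $|S|\le3/2$. For them, $g=S$ and $f^\circ=z(\omega S)$. The excess of (B.8) over its minimum is $R(y,\omega S)$.

Let $\nu_1$ be the image of the signed measure $S\,d\Pi$ under $f^\circ$. It has at most $n+1$ atoms. By (B.4), its total variation norm satisfies $\|\nu_1\|\le3/\omega$ for large $n$.

*Anchors* have $U=0$. For $z\in[z_0,z_0+0.4]$ and $\iota=\pm1$, the anchor $(z,\iota)$ has

$$A_1=\sigma^{-1}\big(\sigma(z)+\iota\kappa v'(z)\big),\qquad A_2=\iota\kappa/\omega .$$

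Fix the constant $\kappa\in(0,1]$ so small that $|A_1|\le2$, $\sigma(A_1)\in(0,1)$, and $\kappa|v''|<\Gamma''$ everywhere. For this anchor, (B.8) is strictly convex and has derivative zero at $z$. Hence $f^\circ=z$.

It follows that any finitely supported signed measure $\nu$ on $[z_0,z_0+0.4]$ is the image of $g\,d\mathbb P$ under $f^\circ$ for a suitable collection of anchors. Their total probability is $\omega\|\nu\|/\kappa$.

Let $\nu_2$ be the signed measure whose image under $\sigma$ has distribution function $-b\psi_n$. It has total mass zero, and $\|\nu_2\|\le C_\psi b$. Put $c_0=\min\{1,\kappa/(2C_\psi)\}$. Since $b\le c_0/\omega$, we have $\omega\|\nu_2\|/\kappa\le1/2$.

Give the free applicants total probability $\alpha$. Add anchors representing $-\alpha\nu_1$, and further anchors representing $\nu_2$. Choose $\alpha$ so that the total probability is one:

$$\alpha\big(1+\omega\|\nu_1\|/\kappa\big)+\omega\|\nu_2\|/\kappa=1 .$$

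Then $\alpha\ge1/(2+6/\kappa)$. On the whole population, the image of $g\,d\mathbb P$ under $f^\circ$ is $\nu_2$. In particular, $\mathbb Eg=0$, so the population is well defined and belongs to $\mathcal P(d,2)$. Moreover,

$$B_{f^\circ}=-b\psi_n,\qquad \operatorname{Bias}(f^\circ)=b,\qquad \mathbb E[\Delta v(f^\circ)]=C_0b-o(1).$$

Now let $f$ be as in the theorem. Integrate the excess of (B.8) over its minimum, and discard the nonnegative contribution of the anchors. This gives

$$\mathcal L(f)-\mathcal L(f^\circ)+\omega\,\mathbb E\big[\Delta\,(v(f)-v(f^\circ))\big]\ \ge\ \alpha\,\mathbb E_\Pi R(f,\omega S).$$

Lemma B.2 applies to each realization of $f$ restricted to the free applicants, so the right side is at least $c\delta$. By (B.7),

$$\mathcal L(f)-\mathcal L(f^\circ)\ge c\delta-C_0\,\omega\big(\operatorname{Bias}(f)-b\big)-o(1).$$

Since $\delta\ge\frac14\min\{1,\sqrt{\omega/m}\}$, this proves (4.1) for large $n$.

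Finally, let $d=1$. Both scores are then linear. The feature $A_1$ takes at most $2n+2$ values, and on the support $g$ is a combination of $2n+2$ rules. This gives the stated total size. ∎
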